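# Implicit Bias of Variational Training via Nonexpansive Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian linear model trained on its expected loss alone keeps its uncertainty away from the training data. Wenger, Coker, Marusic and Cunningham explained this by showing that gradient descent selects the feasible distribution nearest to the prior in 2-Wasserstein distance. For classification, however, their proof needs a long analysis of the coupled dynamics of the mean and covariance. We give a short, self-contained proof under the same hypotheses. An explicit logarithmic sequence satisfies the gradient descent recursion up to summable errors, and the gradient step does not increase distances near this sequence. The triangle inequality therefore keeps the iterates within a fixed distance of it, which determines the limits of both parameters. Wasserstein optimality then follows from Pythagoras' theorem, in classification and regression alike.

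## 1 Introduction

When many models fit the training data, the optimizer decides which one is learned. For linear models this choice is well understood. Gradient descent finds the interpolant nearest to its initialization in regression [3], and the max-margin direction in separable classification [2].

Wenger et al. [1] extended both facts to Gaussian distributions over the weights. They initialize the variational distribution at the prior and minimize the expected loss with no regularizer. The limit, suitably rescaled in classification, solves a constrained 2-Wasserstein problem. The classification theorem is the harder of their two results: the loss has no minimizer, the mean diverges, and the mean and covariance enter each other's updates.

In this work we treat the mean and the covariance factor as one variable. The expected loss is convex in this variable, so a small gradient step is *nonexpansive*, that is, 1-Lipschitz. It then suffices to exhibit one approximate trajectory. We choose a trajectory with zero covariance, along which the coupling between the two parameters disappears.

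**Contributions.** We give a simpler proof of the classification theorem of [1] (Theorem 2), for any dimension, sample size, covariance rank and Gaussian prior. Its final step also proves the regression theorem (Theorem 1), including minibatches and momentum. Both theorems are due to [1]. The proofs below assume no result from [1] or from the literature on implicit bias.

## 2 Background

Let $X\in\mathbb R^{N\times P}$ have rows $x_1^\top,\dots,x_N^\top$, and let $f_w(x)=x^\top w$. Write $\Pi$ for the orthogonal projection onto $\operatorname{range}(X^\top)$ and $\Pi^\perp=I-\Pi$ for the one onto $\operatorname{null}(X)$.

**Training via the Expected Loss.** The variational family is $q_\theta=\mathcal N(\mu,SS^\top)$, where $\theta=(\mu,S)\in\mathbb R^P\times\mathbb R^{P\times R}$ and $R\le P$. We use the Euclidean norm $\|\theta\|^2=\|\mu\|^2+\|S\|_F^2$. Training starts at the parameters $\theta_0=(\mu_0,S_0)$ of the prior $p=q_{\theta_0}$ and minimizes

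$$\bar\ell(\theta)=\mathbb E_{w\sim q_\theta}\,\ell(y,Xw).$$

Stochastic gradient descent with momentum takes the form

$$\theta_{t+1}=\theta_t+\gamma_t\Delta_t-\eta_t\nabla\bar\ell_{b_t}(\theta_t+\gamma_t'\Delta_t),\qquad \Delta_t=\theta_t-\theta_{t-1},\quad \Delta_0=0, \tag{1}$$

where $\bar\ell_{b_t}$ is the expected loss on a minibatch. This covers heavy ball and Nesterov momentum. Gradient descent is the case of full batches and $\gamma_t=\gamma'_t=0$.

**Wasserstein Distance.** The quantity $W_2^2(q,p)$ is the minimum of $\mathbb E\|w-w_0\|^2$ over all couplings of $w\sim q$ and $w_0\sim p$.

**Max-Margin Vector.** In classification we replace $x_n$ by $y_nx_n$, so that every label is $+1$. For separable data, the max-margin vector and the index set of the support vectors are

$$\hat w=\operatorname*{arg\,min}\{\|w\|^2: x_n^\top w\ge1\text{ for all }n\},\qquad \mathcal S=\{n:x_n^\top\hat w=1\}.$$

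## 3 Implicit Bias via Nonexpansive Gradient Steps

### 3.1 Comparison with an Approximate Trajectory

Let $G(\theta)=\theta-\eta\nabla\bar\ell(\theta)$ be the gradient step, and let $(z_t)$ be any sequence. If $G$ is nonexpansive on a set containing $\theta_t$ and $z_t$, then

$$\|\theta_{t+1}-z_{t+1}\|\le\|\theta_t-z_t\|+\|G(z_t)-z_{t+1}\|. \tag{2}$$

The last term does not involve the unknown iterates. We take $z_t=(\tilde w+\hat w\log(1+\eta t),\,0)$ for a suitable offset $\tilde w$, and check that these terms are summable.

The exponential loss has an unbounded Hessian, so $G$ is not nonexpansive everywhere. With the time scale $1+\eta t$, however, the total error is bounded *independently of* $\eta\le1$. We can therefore fix a tube around the sequence first and choose $\eta$ afterwards. A single induction shows that the iterates never leave the tube.

### 3.2 What the Comparison Replaces

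The proof in [1] expands the squared norm of the residual of the mean. It bounds the cross term by a case analysis, first for gradient flow and then for gradient descent. It also needs a prior bound on the covariance, square summability of the gradients, and a decomposition of time into excursions, which are controlled by a discrete Grönwall inequality. Inequality (2) replaces all of these steps.

Two smaller simplifications follow. The covariance decays by a one-step contraction with no remainder term, which removes a second Grönwall argument. A direct coupling replaces the Gaussian formula for $W_2$ and its matrix square roots.

### 3.3 Related Work

The closest work is [1], which contains the only earlier proof of Theorem 2 that we know of. We keep two of its observations: training does not change the null-space components, and a bounded residual gives each support vector a weight of order $1/t$ in the covariance update. A sequel [13] studies stability under sampled gradients.

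The curve $\hat w\log t+\tilde w$, and the cancellation between its increments and the gradient of the support vectors, come from Soudry et al. [2]. So does the nondegeneracy of almost every dataset [2, Lemma 12], which we reprove as Lemma S2. Other routes to the max-margin direction for point estimates use duality [4, 5] or the regularization path [6].

Nonexpansiveness of gradient steps on smooth convex functions is classical [7], as is the comparison of orbits with almost-orbits [8, 9]. Ryu [10] uses nonexpansiveness to show that directions of divergence do not depend on the initialization, and compares the scalar iteration $x\mapsto x+\alpha e^{-x}$ with a logarithm. Wu et al. [11] use inequality (2) to compare a Muon iteration with gradient descent, and then invoke the theorem of [2]. Here we apply it to an explicit sequence, so that it yields the asymptotics of gradient descent itself. Finally, Lemma S1 is a case of the known principle that Wasserstein projection onto a support constraint moves each point to its nearest feasible point [12, Appendix A].

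## 4 Theoretical Analysis

We now state Theorems 1 and 2 of [1], with their limit points written out.

### 4.1 Linear Regression

**Theorem 1** (Implicit Bias in Regression). *Let $P>N$, and let $\ell$ be the negative log-likelihood of the model $y\sim\mathcal N(Xw,\sigma^2I)$. Suppose the iterates (1), started at the prior, converge to a global minimizer $\theta_\star$ of $\bar\ell$. Then $\theta_\star=(X^\dagger y+\Pi^\perp\mu_0,\ \Pi^\perp S_0)$, and*

$$\theta_\star\in\operatorname*{arg\,min}_{\theta\in\operatorname{arg\,min}\bar\ell}W_2^2(q_\theta,p).$$

*Proof.* See Section S1.1.

The data thus fix the distribution on their span, and the prior fixes it on the orthogonal complement.

### 4.2 Binary Classification of Linearly Separable Data

The hypotheses are those of [1].

**Assumption 1.** Some $w\in\mathbb R^P$ satisfies $x_n^\top w>0$ for all $n$.

**Assumption 2.** The vectors $x_n$ with $n\in\mathcal S$ span $\operatorname{range}(X^\top)$.

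**Theorem 2** (Implicit Bias in Binary Classification). *Let $\bar\ell(\theta)=\sum_n\mathbb E_{w\sim q_\theta}\exp(-x_n^\top w)$. For Lebesgue-almost every dataset satisfying Assumptions 1 and 2, and every $\theta_0$, there is an $\eta_0>0$ with the following property. If $(\mu_t,S_t)$ are the iterates of gradient descent from $\theta_0$ with learning rate $0<\eta\le\eta_0$, then*

$$\theta_t^{\mathrm{rGD}}:=\Big(\frac{\mu_t}{\log t}+\Pi^\perp\mu_0,\ S_t\Big)\ \longrightarrow\ \theta_\star^{\mathrm{rGD}}:=(\hat w+\Pi^\perp\mu_0,\ \Pi^\perp S_0).$$

*Moreover,*

$$\theta_\star^{\mathrm{rGD}}\in\operatorname*{arg\,min}_{\theta\in\Theta_\star}W_2^2(q_\theta,p),\qquad \Theta_\star=\{(\mu,S):\Pi\mu=\hat w,\ \operatorname{Var}_{q_\theta}f_w(x_n)=0\text{ for all }n\}.$$

*Proof.* See Section S1.2.

The proof also gives $\mu_t=\hat w\log t+O(1)$ and $\|\Pi S_t\|_F\le(1+\eta t)^{-\lambda}\|\Pi S_0\|_F$ for some $\lambda>0$. Only the second estimate uses Assumption 2. In both theorems the minimizing distribution is unique.

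**Limitations.** As in [1], Theorem 2 concerns the exponential loss and exact gradients. The threshold $\eta_0$ depends on the data and the prior, and we do not optimize it. Remark S1 shows that the conclusion holds for every constant learning rate at which the loss tends to zero.

## 5 Conclusion

We proved the implicit bias theorem for variational classification by comparing gradient descent with one explicit sequence. Joint convexity controls the interaction of mean and covariance, so the main estimate is a calculation at zero covariance. It would be interesting to find a similar comparison for classification with minibatches and momentum, an extension conjectured in [1].

## References

[1] J. Wenger, B. Coker, J. Marusic and J. P. Cunningham. Variational Deep Learning via Implicit Regularization. ICLR, 2026. arXiv:2505.20235.

[2] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The Implicit Bias of Gradient Descent on Separable Data. JMLR 19, 2018.

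[3] S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing Implicit Bias in Terms of Optimization Geometry. ICML, 2018.

[4] Z. Ji and M. Telgarsky. Risk and Parameter Convergence of Logistic Regression. arXiv:1803.07300, 2018.

[5] Z. Ji and M. Telgarsky. Characterizing the Implicit Bias via a Primal-Dual Analysis. arXiv:1906.04540, 2019.

[6] Z. Ji, M. Dudík, R. E. Schapire and M. Telgarsky. Gradient Descent Follows the Regularization Path for General Losses. arXiv:2006.11226, 2020.

[7] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, 2017.

[8] I. Miyadera and K. Kobayasi. On the Asymptotic Behaviour of Almost-Orbits of Nonlinear Contraction Semigroups in Banach Spaces. Nonlinear Analysis 6, 1982.

[9] F. Alvarez and J. Peypouquet. Asymptotic Almost-Equivalence of Abstract Evolution Systems. arXiv:0904.2157, 2009.

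[10] E. K. Ryu. Cosmic Divergence, Weak Cosmic Convergence, and Fixed Points at Infinity. arXiv:1709.02838, 2017.

[11] Y. Wu, M. Mansouri and Z. Zhu. From Spectral to Frobenius: When Muon Loses Its Spectral Implicit Bias. arXiv:2610.20112, 2026.

[12] J. Cutler, M. Díaz and D. Drusvyatskiy. The Radius of Statistical Efficiency. arXiv:2405.09676, 2024.

[13] J. Marusic, J. Wenger, B. Coker and J. P. Cunningham. Characterizing the Edge of Stability in Variational Training Without Priors. arXiv:2611.15990, 2026.

---

# Supplementary Material

## S1 Theoretical Results

For $v\in\operatorname{range}(X^\top)$, let $\Theta(v)=\{(\mu,S):\Pi\mu=v,\ \Pi S=0\}$.

**Lemma S1.** *The point $\theta^v=(v+\Pi^\perp\mu_0,\ \Pi^\perp S_0)$ minimizes $W_2^2(q_\theta,p)$ over $\Theta(v)$, and every minimizer has distribution $q_{\theta^v}$.*

*Proof.* Let $\theta\in\Theta(v)$, and let $(w,w_0)$ be a coupling of $q_\theta$ and $p$. Then $\Pi w=v$ almost surely, so

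$$\mathbb E\|w-w_0\|^2=\mathbb E\|v-\Pi w_0\|^2+\mathbb E\|\Pi^\perp(w-w_0)\|^2.$$

The first term depends on neither $\theta$ nor the coupling. The second vanishes exactly when $w=v+\Pi^\perp w_0$ almost surely. This random vector has law $q_{\theta^v}$, and $\theta^v\in\Theta(v)$. ∎

The expected loss on any batch depends on $\theta$ only through $(X\mu,XS)$. Hence $\Pi^\perp$ annihilates both components of its gradient, and induction in (1) gives

$$\Pi^\perp\mu_t=\Pi^\perp\mu_0,\qquad \Pi^\perp S_t=\Pi^\perp S_0\qquad\text{for all }t. \tag{S1}$$

### S1.1 Overparametrized Linear Regression

*Proof of Theorem 1.* Up to an additive constant,

$$\bar\ell(\theta)=\frac1{2\sigma^2}\big(\|y-X\mu\|^2+\|XS\|_F^2\big).$$

Its set of minimizers is $\Theta(v)$ with $v=X^\dagger y$. By (S1), a limit of the iterates that lies in $\Theta(v)$ equals $\theta^v$. Now apply Lemma S1. ∎

### S1.2 Binary Classification of Linearly Separable Data

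#### S1.2.1 Preliminaries

The Gaussian moment generating function gives

$$\bar\ell=\sum_{n=1}^N\ell_n,\qquad \ell_n(\mu,S)=\exp\big(-x_n^\top\mu+\tfrac12\|S^\top x_n\|^2\big).$$

Each $\ell_n$ is smooth, and it is convex in $\theta$ because it is the exponential of a convex function. Differentiating,

$$\nabla_\mu\bar\ell=-\sum_n\ell_n\,x_n,\qquad \nabla_S\bar\ell=AS,\qquad\text{where}\quad A:=\sum_n\ell_n\,x_nx_n^\top=\nabla^2_\mu\bar\ell. \tag{S2}$$

The next lemma is the only place where we exclude a null set of datasets.

**Lemma S2.** *For almost every separable dataset there is a $\tilde w\in\mathbb R^P$ such that*

$$\hat w=\sum_{n\in\mathcal S}c_nx_n,\qquad\text{where } c_n:=e^{-x_n^\top\tilde w}\text{ for }1\le n\le N. \tag{S3}$$

*Proof.* For a nonempty index set $J$ with $(x_j)_{j\in J}$ linearly independent, let $w_J$ be the unique vector in their span with $x_j^\top w_J=1$ for all $j\in J$. If $n\notin J$, then $w_J$ does not depend on $x_n$, so the equation $x_n^\top w_J=1$ confines $x_n$ to a hyperplane. By Fubini's theorem it holds only on a null set of datasets. Discard these null sets for the finitely many pairs $(J,n)$.

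By the KKT conditions, $\hat w\neq0$ is a nonnegative combination of the support vectors. By Carathéodory's theorem for cones, we can write $\hat w=\sum_{j\in J}\alpha_jx_j$ with $J\subseteq\mathcal S$, all $\alpha_j>0$, and $(x_j)_{j\in J}$ linearly independent. Then $\hat w=w_J$, so $\mathcal S=J$ by the first paragraph. Linear independence lets us solve $x_j^\top\tilde w=-\log\alpha_j$ for all $j\in J$. ∎

#### S1.2.2 Tracking the Approximate Trajectory

Fix a separable dataset and a vector $\tilde w$ satisfying (S3). Set

$$\tau_t=1+\eta t,\qquad z_t=(\tilde w+\hat w\log\tau_t,\ 0).$$

**Lemma S3.** *There are $\rho,\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and all $t\ge0$,*

$$\|\theta_t-z_t\|\le\rho\qquad\text{and}\qquad\eta\nabla^2\bar\ell(\theta_t)\preceq I.$$

*Proof.* Let $0<\eta\le1$, $G(\theta)=\theta-\eta\nabla\bar\ell(\theta)$ and $e_t=\|G(z_t)-z_{t+1}\|$.

**The errors are summable.** We have $\ell_n(z_t)=c_n\tau_t^{-x_n^\top\hat w}$. By (S2) and (S3), the covariance component of $G(z_t)-z_{t+1}$ is zero, and its mean component is

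$$\Big(\frac\eta{\tau_t}-\log\Big(1+\frac\eta{\tau_t}\Big)\Big)\hat w+\eta\sum_{n\notin\mathcal S}c_n\tau_t^{-x_n^\top\hat w}x_n. \tag{S4}$$

Choose $\kappa\in(1,2]$ with $\kappa\le x_n^\top\hat w$ for all $n\notin\mathcal S$, and let $C=\|\hat w\|+\sum_{n\notin\mathcal S}c_n\|x_n\|$. Since $0\le h-\log(1+h)\le h^2$ for $h\ge0$, we get $e_t\le C\eta\tau_t^{-\kappa}$. Therefore

$$\sum_{t\ge0}e_t\le C\Big(\eta+\int_1^\infty s^{-\kappa}\,ds\Big)\le\frac{C\kappa}{\kappa-1}.$$

Put $\rho=\|\theta_0-z_0\|+C\kappa/(\kappa-1)$. Neither $z_0=(\tilde w,0)$ nor $\rho$ depends on $\eta$.

**The step is nonexpansive on a tube.** Let $B$ be the closed ball of radius $\rho$ about $z_0$, and let $\beta=\max_B\|\nabla^2\bar\ell\|_{\mathrm{op}}$. Consider the convex set

$$K=B+\{(s\hat w,0):s\ge0\}.$$

Translation by $(s\hat w,0)$ multiplies $\ell_n$, and hence its positive semidefinite Hessian, by $e^{-sx_n^\top\hat w}\le1$. Thus $0\preceq\nabla^2\bar\ell\preceq\beta I$ throughout $K$. For $\eta\le\eta_0:=\min\{1,1/\beta\}$, the Jacobian $I-\eta\nabla^2\bar\ell$ of $G$ lies between $0$ and $I$ on $K$. By the mean value inequality, $G$ is nonexpansive on $K$.

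**The iterates stay in the tube.** We show by induction that

$$\|\theta_t-z_t\|\le\|\theta_0-z_0\|+\sum_{s<t}e_s.$$

This is an equality at $t=0$. If it holds at $t$, then $\|\theta_t-z_t\|\le\rho$, so both $\theta_t$ and $z_t$ lie in $K$. Hence

$$\|\theta_{t+1}-z_{t+1}\|\le\|G(\theta_t)-G(z_t)\|+e_t\le\|\theta_t-z_t\|+e_t,$$

which completes the induction. So $\|\theta_t-z_t\|\le\rho$ and $\theta_t\in K$ for every $t$, and both claims follow. ∎

#### S1.2.3 Complete Proof of Theorem 2

Take a dataset outside the null set of Lemma S2, and take $\rho$ and $\eta\le\eta_0$ as in Lemma S3.

**Mean parameter.** Lemma S3 gives $\|\mu_t-\tilde w-\hat w\log(1+\eta t)\|\le\rho$, so $\mu_t/\log t\to\hat w$.

**Covariance parameter.** By (S2), $S_{t+1}=(I-\eta A_t)S_t$ with $A_t=A(\theta_t)$. The matrix $A_t$ commutes with $\Pi$. It is a diagonal block of the Hessian, so $\eta A_t\preceq I$ by Lemma S3. For $n\in\mathcal S$, the bound on the mean gives

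$$\ell_n(\theta_t)\ge e^{-x_n^\top\mu_t}\ge c_ne^{-\rho\|x_n\|}/\tau_t.$$

By Assumption 2, there is a $\lambda>0$ with $\sum_{n\in\mathcal S}c_ne^{-\rho\|x_n\|}x_nx_n^\top\succeq\lambda\Pi$. The eigenvalues of $I-\eta A_t$ on $\operatorname{range}(X^\top)$ therefore lie in $[0,\,1-\lambda\eta/\tau_t]$, and

$$\|\Pi S_{t+1}\|_F\le e^{-\lambda\eta/\tau_t}\|\Pi S_t\|_F.$$

Since $\sum_{s<t}\eta/\tau_s\ge\log\tau_t$, we obtain $\|\Pi S_t\|_F\le\tau_t^{-\lambda}\|\Pi S_0\|_F\to0$. With (S1), this gives $S_t\to\Pi^\perp S_0$.

**Wasserstein optimality.** We have shown that $\theta_t^{\mathrm{rGD}}\to\theta^{\hat w}$. The variances $\operatorname{Var}_{q_\theta}f_w(x_n)=\|S^\top x_n\|^2$ all vanish exactly when $\Pi S=0$, so $\Theta_\star=\Theta(\hat w)$. By (S3), $\hat w\in\operatorname{range}(X^\top)$, and Lemma S1 completes the proof. ∎

**Remark S1** (Larger Learning Rates). The conclusion of Theorem 2 holds for any constant $\eta>0$ such that $\bar\ell(\theta_t)\to0$. In that case $A_t\to0$, so $\|S_t\|_F$ is eventually nonincreasing and is bounded by some $M$. The first two derivatives of $\log\ell_n$ depend only on $S$, so $\|\nabla^2\bar\ell\|_{\mathrm{op}}\le C_M\bar\ell$ on $\{\|S\|_F\le M\}$ for some constant $C_M$. Hence $G$ is nonexpansive on the convex set

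$$\{\theta:\ \|S\|_F\le M,\ \bar\ell(\theta)\le1/(\eta C_M)\},$$

which contains $\theta_t$ and $z_t$ from some time $T$ on. The errors (S4) are summable for every fixed $\eta$, so (2) bounds $\|\theta_t-z_t\|$. The argument of Section S1.2.3 then applies from time $T$.
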